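# Limits of Affine LPV Realizations of Bounded Order under Rate-Bounded Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear parameter-varying system that depends nonlinearly on the scheduling signal, or on its derivatives, need not have a realization with static affine dependence. We determine when it is nevertheless a limit of such realizations with a *fixed* number of states. We consider stable, strictly proper continuous-time systems of order $n$ with analytic coefficients, and scheduling signals with bounded values and derivatives. Such a system is a limit of this kind, in worst-case $L_2$ gain, if and only if its first $2n$ Markov parameters are rational functions of the scheduling signal and its derivatives. Equivalently, it has a realization with rational, pole-free coefficients. The approximation remains valid in closed loop. Without rationality, accuracy $\varepsilon$ is reached with $O(\log^{\max(1,m/2)}(1/\varepsilon))$ states, where $m$ counts the scheduling variables and derivatives that may enter nonlinearly. This exponent is optimal for static dependence. In discrete time, limits add nothing: an analytic system is a limit of static affine realizations only if it has one, and its first $4n$ impulse response coefficients decide whether it does.

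## I. Introduction

*Linear parameter-varying* (LPV) models are linear differential or difference equations whose coefficients are functions of a scheduling signal $p$. The models most convenient for design have matrices that are affine in the current value $p(t)$. Following [1], we call them *LPV-SSA representations*. The models that arise in practice are often of another kind. Physical modeling gives nonlinear dependence on $p$. Conversion from input-output form brings in derivatives or time shifts of $p$ [2], [3]. Synthesis with parameter-dependent Lyapunov functions gives controllers that depend on $\dot p$ [4].

Petreczky, Tóth and Mercère [1] asked when a given LPV behavior can be described by a simple LPV-SSA representation. They proved that an exact description exists if and only if the impulse response has a particular series expansion and the associated Hankel matrix has finite rank. This leaves out systems as simple as $\dot x=-x+u$, $y=\dot p\,x$.

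For design, however, a model only has to be accurate in gain, and only along the scheduling signals that can occur. These usually have bounded rates. It is therefore natural to ask which systems can be described *to every accuracy* by LPV-SSA representations *whose dimension stays bounded*. For time-invariant systems the question gives nothing new, since an $H_\infty$ limit of stable systems of order $N$ has order at most $N$.

In this paper we show that for *continuous-time* (CT) LPV systems the limits form a much larger class, and we identify it. Among stable, strictly proper systems with analytic coefficients and rate-bounded scheduling, the limits are exactly the systems that can be realized with pole-free rational dependence on $p$ and its derivatives. Membership is a condition on $2n$ Markov parameters, where $n$ is the order of the given model. Within this class, the rational part of the theory of dynamic dependence in [2] is thus the closure, at bounded order, of the affine theory of [1].

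The approximating models use only $p(t)$, have constant input and output matrices, and can replace the original system in any stable feedback loop. For the remaining analytic systems we give a polylogarithmic bound on the number of states, and we prove it optimal for static dependence. Finally, we show that in *discrete time* (DT) no new analytic systems arise as limits. The two time domains, which have the same exact theory in [1], thus have different approximate theories.

Several earlier results are related to these. The exact theory has been extended to manifest behaviors [5], to linear fractional models [6] and to stability of minimal realizations [7]. Bilinear systems are dense in large classes of input-output maps on finite horizons, but with no bound on the dimension [8]. Hazewinkel [9] described limits of time-invariant systems of bounded order in a weaker topology, in which differentiators appear. Input-output equations as realizability criteria go back to [10], [11], and they were applied to LPV systems in [12].

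Filters and additional variables are also familiar devices in LPV design. They are used to make input and output matrices constant [13], and to avoid $\dot p$ by scheduling a controller on a filtered copy of $p$ [14]. Descriptor forms make rational dependence affine at the price of algebraic equations [15]. Our bounds on the number of states use the monomial splitting of Boralevi et al. [16] and Warren's counting method [17]. To our knowledge, the characterization of the limits, the growth law for the order and the finite DT test are new.

Sections II and III fix the notation and the system classes. Section IV states the results. The proofs are in the Appendix.

## II. Notation

We write $\xi=d/dt$ and $L_2=L_2([0,\infty))$, for signals of any dimension. For $\tau>0$, $F_\tau=(1+\tau\xi)^{-1}$ is the first-order low-pass filter with zero initial state.

A function is *analytic* on a box if it is real-analytic on a neighborhood of the box. It is *regular rational* if it is a quotient of polynomials whose denominator has no zero on the box.

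The *cost* $s(f)$ of a polynomial matrix $f$ is the least number of multiplications needed to compute the linear map $z\mapsto fz$. Each multiplication is of one scalar quantity by one of the variables, and linear combinations with constant coefficients are free. The *border cost* $\bar s(f)$ is the least $s$ such that $f$ is a coefficientwise limit of polynomial matrices of cost at most $s$.

## III. Preliminaries

We work in CT, except in Section IV-C. Fix integers $d\ge1$ and $r\ge0$, and bounds $\nu_1,\dots,\nu_{r+1}>0$. Put $\nu_0=1$ and $\mathbb P=[-1,1]^d$.

The admissible scheduling signals form the set $\mathcal P$ of all $C^r$ functions $p:[0,\infty)\to\mathbb P$ such that $p^{(r)}$ is Lipschitz and $|p_i^{(k)}|\le\nu_k$ almost everywhere for $k\le r+1$. For $r=0$ this is the usual class of signals with bounded values and rates. We write

$$q=(p,\dot p,\dots,p^{(r)})\in\Omega=\prod_{k=0}^r[-\nu_k,\nu_k]^d,\qquad v=p^{(r+1)},\qquad m=d(r+1).$$

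We consider representations

$$\Sigma:\quad \dot x=A(q,v)x+B(q)u,\qquad y=C(q)x,\qquad A(q,v)=A^0(q)+\sum_{i=1}^d v_iA^i(q),\tag{1}$$

with $x\in\mathbb R^n$. Any dependence on finitely many derivatives of $p$ has this form for a suitable $r$. The term in $v$ makes the class invariant under changes of state $x\mapsto T(q)x$. As in [1], we omit the feedthrough term.

We call $\Sigma$ *continuous*, *analytic* or *rational* if $A^0,\dots,A^d,B,C$ are continuous, analytic or regular rational on $\Omega$, respectively. It is an *LPV-SSA* if $A,B,C$ are affine functions of $p$ alone.

We call $\Sigma$ *stable* if its transition matrix satisfies $\|\Phi_p(t,s)\|\le ce^{-\lambda(t-s)}$ for all $t\ge s$ and $p\in\mathcal P$, with fixed $c,\lambda>0$. For zero initial state, a stable $\Sigma$ defines a family $G_\Sigma$ of operators $u\mapsto y$ on $L_2$, indexed by $p\in\mathcal P$. For any such family, $\|\cdot\|$ denotes the supremum over $p$ of the induced norms.

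**Definition 1 (Limit order).** For a stable $\Sigma$, let $N_\Sigma(\varepsilon)$ be the least dimension of a stable LPV-SSA $\Sigma'$ with $\|G_{\Sigma'}-G_\Sigma\|\le\varepsilon$. The *limit order* of $\Sigma$ is

$$n^*(\Sigma)=\sup_{\varepsilon>0}N_\Sigma(\varepsilon)\in\mathbb N\cup\{\infty\}.$$

To state the criterion, regard the $p_i^{(k)}$, $k\ge0$, as independent variables, with partial derivatives $\partial_{i,k}$. On functions of these variables, $\xi$ acts as $\sum_{i,k}p_i^{(k+1)}\partial_{i,k}$.

**Definition 2 (Markov parameters).** For an analytic $\Sigma$, put

$$c_0=C,\qquad c_{k+1}=\xi c_k+c_kA,\qquad M_k=c_kB.$$

These are the usual Markov parameters of a time-varying system. For smooth $u$ and $p$, induction gives

$$\xi^ky=c_kx+\sum_{j<k}\xi^{k-1-j}(M_ju).\tag{2}$$

## IV. Main results

We first characterize the systems of finite limit order. We then estimate the number of states, and finally we turn to DT.

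### A. Limits of bounded order

**Theorem 1 (Finite limit order).** *Let $\Sigma$ be a stable analytic representation (1) of dimension $n$. The following are equivalent.*

1. *$n^*(\Sigma)<\infty$.*
2. *There are $T>0$ and a sequence of LPV-SSAs of bounded dimension, stable or not, whose outputs converge weakly in $L_2(0,T)$ to the output of $\Sigma$ for each $u\in L_2$ and $p\in\mathcal P$.*
3. *Each output $y_i$ of $\Sigma$ satisfies, for all smooth $u\in L_2$ and smooth $p\in\mathcal P$, an equation*
$$\sum_{k=0}^{\kappa}\alpha_k\,\xi^ky_i=\sum_{k=0}^{\kappa'}\beta_k\,\xi^ku,\qquad\alpha_\kappa\ne0,\tag{3}$$
*whose coefficients are polynomials in $p$ and finitely many of its derivatives.*
4. *$M_0,\dots,M_{2n-1}$ are rational functions of $p$ and its derivatives.*
5. *There is a stable rational representation $\hat\Sigma$ of the form (1), with the same $r$ and dimension at most $n$, such that $G_{\hat\Sigma}=G_\Sigma$.*

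*In this case the approximations of bounded dimension can be chosen with constant $B$ and $C$.*

The proof is given in Appendices A–C. Condition 2 shows that the obstruction to bounded order does not come from the choice of norm or from the stability requirement.

**Example 1.** Let $d=r=1$ and $\dot x=-x+u$, $y=\dot p\,x$. The impulse response at zero lag is $M_0=\dot p$, so no exact LPV-SSA realization exists. The LPV-SSA

$$\dot x=-x+u,\qquad\tau\dot z=-z+\frac{px}{\tau}+p(u-x),\qquad y_\tau=\frac{px}{\tau}-z$$

has two states and satisfies $y_\tau=F_\tau y$. Its error in gain is at most $\tau(\nu_1+\nu_2)$.

**Example 2.** Let $d=1$ and $r=0$. The system $\dot x=-x+u$, $y=e^px$ has $M_0=e^p$, so its limit order is infinite. The system $\dot x=-x+e^{-p}u$, $y=e^px$ has $M_0=1$ and $M_1=\dot p-1$, so its limit order is finite. Its rational realization is $\dot y=(\dot p-1)y+u$. Dynamic dependence thus enters the answer even when the given model is static.

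The approximations are built as follows.

**Procedure 1 (Passing from rational to static affine dependence).**

1. Write the coefficients in terms of multiplications by the $p_i^{(j)}$ and divisions by a polynomial $g$ with $0<g\le1$ on $\Omega$.
2. Replace each division $z=w/g$ by the fast equation $\sigma\dot z=-gz+w$.
3. Replace each multiplication by $p_i^{(j)}$ with the operator $F_\tau^{j+1}p_i^{(j)}F_\tau^{j+1}$, where $\tau\ll\sigma\ll1$.

The operator in Step 3 has an *exact* LPV-SSA realization with $2j+2$ states, in which no derivative of $p$ occurs. The accuracy is set by the time constants, and these do not affect the dimension.

**Remark 1.** If $\Sigma$ has no exact LPV-SSA realization, the matrices of any approximating sequence of bounded dimension are unbounded. Otherwise a subsequence would converge to an exact realization. For such a $\Sigma$ and $N\ge n^*(\Sigma)$, the problem of fitting a stable LPV-SSA of order $N$ in gain has infimum zero and no minimizer.

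The construction also applies to unstable systems inside a loop. An *environment* $\Lambda$ for $\Sigma$ is a system

$$\begin{aligned}\dot x_e&=A_ex_e+B_1w+B_2y,\\ z&=C_1x_e+D_{11}w+D_{12}y,\\ u&=C_2x_e+D_{21}w+D_{22}y,\end{aligned}$$

with matrices continuous in $(q,v)$. We write $\Lambda\star\Sigma$ for the closed loop from $w$ to $z$.

**Theorem 2 (Approximation in closed loop).** *Let $\Sigma$ be a rational representation (1), stable or not. There are LPV-SSAs $\Sigma_k$ of bounded dimension, with constant $B$ and $C$, that have the following property. Whenever $\Lambda\star\Sigma$ is stable, $\Lambda\star\Sigma_k$ is stable for all large $k$, and*

$$\|G_{\Lambda\star\Sigma_k}-G_{\Lambda\star\Sigma}\|\to0.$$

*If $\Sigma$ is only continuous, such a sequence exists for each such $\Lambda$, without the bound on the dimension.*

In particular, suppose that a strictly proper controller of the form (1) with continuous coefficients stabilizes a plant and achieves an $L_2$ gain below $\gamma$ on $\mathcal P$. Then so does a controller whose state matrix is affine in $p(t)$ and whose other matrices are constant. No claim is made for scheduling signals outside $\mathcal P$.

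### B. The number of states

For a function $f$ on $\mathbb P$, let $\Sigma_f$ be the system $\dot x=-x+u$, $y=f(p)x$. For $\alpha\in\mathbb N^d$, let $T_\alpha(p)=\prod_iT_{\alpha_i}(p_i)$ be the product of Chebyshev polynomials.

**Theorem 3 (Growth of the order).**

1. *Every stable analytic representation (1) satisfies*
$$N_\Sigma(\varepsilon)=O\big(\log^{\max(1,m/2)}(1/\varepsilon)\big)\quad\text{as }\varepsilon\to0.$$
2. *For $r=0$ the exponent is optimal. Let $f=\sum_\alpha\omega_\alpha2^{-|\alpha|}T_\alpha$, where the $\omega_\alpha$ are independent and uniform on $[-1,1]$. Then $f$ is analytic on $\mathbb P$, and almost surely*
$$N_{\Sigma_f}(\varepsilon)=\Theta\big(\log^{\max(1,d/2)}(1/\varepsilon)\big).$$

The next result shows that the limit order extends the Hankel rank of [1].

**Proposition 1 (Values of the limit order).** *Let $r=0$.*

1. *If $\Sigma$ is a stable LPV-SSA, then $n^*(\Sigma)$ is the rank of the Hankel matrix of its input-output function from the zero initial state.*
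2. *For $d=1$ and $k\ge1$, the system $\dot x=-(2+p^k)x+u$, $y=x$ has limit order $k$.*
3. *If $f$ is a polynomial of degree $\delta\ge1$, then*
$$\frac{\bar s(f)}{d\,\delta}\le n^*(\Sigma_f)\le2\bar s(f)+1.$$

Both results are proved in Appendix D.

**Remark 2.** Cost is polynomially equivalent to the size of a skew arithmetic circuit, and allowing complex constants changes it by a factor of at most two. Let $f$ be the permanent of a $k\times k$ matrix of scheduling variables. By Part 3, the statement that $n^*(\Sigma_f)$ is not polynomially bounded in $k$ is equivalent to the Mulmuley–Sohoni conjecture $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}_{ws}}$ [18]. Estimating the limit order of explicit one-state systems thus contains an open problem of algebraic complexity.

### C. Discrete time

Consider

$$x(t+1)=A(q(t))x(t)+B(q(t))u(t),\qquad y(t)=C(q(t))x(t),\qquad x(0)=0.\tag{4}$$

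Here $q(t)=(p(t-r),\dots,p(t+r))$, and $A,B,C$ are analytic on $\mathbb P^{2r+1}$. The admissible signals are all $p:\mathbb Z\to\mathbb P$ with $|p_i(t+1)-p_i(t)|\le\nu_1$. For $t>s$, the impulse response coefficient is

$$h(t,s)=C(q(t))A(q(t-1))\cdots A(q(s+1))B(q(s)).$$

We call $h(t,s)$ *multi-affine* if it is a polynomial in $p(s),\dots,p(t)$ only, and is affine in each of these vectors separately.

**Theorem 4 (Limits and realizability in DT).** *For a representation (4) of dimension $n$, the following are equivalent.*

1. *There are LPV-SSAs, of any dimensions, whose outputs converge to that of (4) for every input, admissible $p$ and time $t$.*
2. *$h(1,0),\dots,h(4n,0)$ are multi-affine.*
3. *The input-output function of (4) has an exact LPV-SSA realization of dimension at most $n(d+1)^{2n}$.*

The proof is given in Appendix E. For models of the form (4), Theorem 4 replaces both infinite conditions of [1, Thm. 7] by one finite test.

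An exponential bound is unavoidable. The system

$$y(t)=\prod_{j=1}^k\big(1+p(t-j)^\top p(t-j-k)\big)\,u(t-2k-1)$$

has a representation (4) with $n=2k+1$. Its Hankel matrix contains a permutation matrix of size $(d+1)^k$.

## V. Conclusions

For stable analytic CT systems under rate-bounded scheduling, rationality decides whether static affine models of a fixed size can reach every accuracy. In DT, limits give no new analytic systems, and exact realizability has a finite test. We have not shown that the exponent in Theorem 3 is optimal for $r\ge1$. The best trade-off between accuracy, dimension and the size of the matrices also remains open.

## Appendix: Proof of the main results

### A. Construction of the approximations

All operators below are causal and indexed by $p\in\mathcal P$. A function of $(q,v)$ stands for the operator of multiplication by it. Put $J=F_1$.

If $f(q)$ is of class $C^1$, then $\dot f=\xi f$ is bounded uniformly on $\mathcal P$. Applying $1+\xi$ to $fJu$ gives

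$$fJ=J(f+\dot fJ),\qquad Jf=(f-J\dot f)J.\tag{5}$$

We write $X_k\rightsquigarrow f$ if

$$\sup_k\|X_k\|<\infty,\qquad\|(X_k-f)J\|\to0,\qquad\|J(X_k-f)\|\to0.$$

The filter $F_\tau$ commutes with $J$, and $\|F_\tau\|\le1$, $\|(F_\tau-I)J\|\le\tau$. Hence $F_\tau\rightsquigarrow1$ as $\tau\to0$.

The relation $\rightsquigarrow$ is preserved by sums. It is also preserved by products. Indeed, if $X_k\rightsquigarrow f$ and $Y_k\rightsquigarrow g$ with $f,g\in C^1$, then by (5)

$$\begin{aligned}(X_kY_k-fg)J&=X_k(Y_k-g)J+(X_k-f)J(g+\dot gJ)\to0,\\ J(X_kY_k-fg)&=J(X_k-f)Y_k+(f-J\dot f)J(Y_k-g)\to0.\end{aligned}$$

**Lemma 1.** *Connect finitely many stable systems, possibly with feedthrough and with matrices continuous in $(q,v)$, in series, in parallel and by one loop $x=Xx+e$ with $X$ strictly proper. If $\|(I-X)^{-1}\|<\infty$, the interconnection is stable.*

*Proof.* We use Datko's argument [19]. Let $\zeta$ be the total state under zero input, and let $c$ denote constants independent of $p$. The initial state contributes a term $e$ with $\|e\|_2\le c|\zeta(0)|$. The same bound then holds for the loop signal, and hence $\|\zeta\|_2\le c|\zeta(0)|$.

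The state matrix is bounded, so integrating $\xi|\zeta|^2\le c|\zeta|^2$ gives $|\zeta(t)|\le c|\zeta(0)|$. Since $\mathcal P$ is shift invariant, $|\zeta(t)|\le c|\zeta(s)|$ for all $s\le t$. Squaring and integrating over $s$ gives $t|\zeta(t)|^2\le c|\zeta(0)|^2$. So $|\zeta|$ is at least halved over every interval of some fixed length. ∎

A *block* is a stable LPV-SSA with constant $B$ and $C$, to which we allow a constant feedthrough matrix to be added. Series and parallel connections of blocks are blocks. We say that $f$ is *emulated with $N$ states* if there are blocks $X_k\rightsquigarrow f$ of dimension at most $N$.

**Lemma 2.**

1. *For $0\le j\le r+1$, the operator $F_\tau^{j+1}p_i^{(j)}F_\tau^{j+1}$ is realized by a block with $2j+2$ states.*
2. *A polynomial matrix $f(q)$ is emulated with $(2r+2)s(f)$ states.*
3. *Every regular rational matrix on $\Omega$ is emulated with finitely many states.*

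*Proof.* 1) Realize $w=F_\tau^{j+1}u$ with the states $w,\dots,w^{(j)}$, which all vanish at $t=0$. Leibniz' rule gives

$$p_i^{(j)}w=\sum_{l=0}^j(-1)^l\binom jl\xi^{j-l}\big(p_iw^{(l)}\big).$$

Hence $F_\tau^{j+1}(p_i^{(j)}w)$ is the output of a time-invariant system with the inputs $p_iw^{(l)}$ and the transfer functions

$$(-1)^l\binom jl\frac{s^{j-l}}{(1+\tau s)^{j+1}}.$$

This strictly proper row has an observer-form realization with $j+1$ states. The total state matrix is block triangular with constant Hurwitz diagonal blocks. The signal $p_i$ enters linearly, and only in the off-diagonal block.

2) For $j\le r$, the product rule gives $F_\tau^{j+1}p_i^{(j)}F_\tau^{j+1}\rightsquigarrow p_i^{(j)}$ as $\tau\to0$. Substitute this block for each multiplication in a computation of $f$, and apply the sum and product rules.

3) The box $\Omega$ is connected, so the matrix can be written as $f/g$ with $f$ polynomial and $g$ a scalar polynomial satisfying $0<g\le1$ on $\Omega$. It suffices to emulate $1/g$.

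Take blocks $X_k\rightsquigarrow1-g$ from Part 2. For fixed $\sigma$, the filter $F_\sigma$ is $J$ times a bounded operator, so

$$\|(X_k-(1-g))F_\sigma\|\to0.$$

Choose $\sigma_k\to0$ so slowly that this still holds with $\sigma=\sigma_k$, and put $Y_k=X_kF_{\sigma_k}$. Then $Y_k\rightsquigarrow1-g$, and

$$\limsup_k\|Y_k\|\le\max_\Omega(1-g)<1.$$

Since $Y_k$ is strictly proper, $(I-Y_k)^{-1}$ is a block for large $k$, by Lemma 1. Its Neumann series converges uniformly in $k$, and $Y_k^l\rightsquigarrow(1-g)^l$ for each $l$. Hence $(I-Y_k)^{-1}\rightsquigarrow1/g$. ∎

**Lemma 3.** *Let $\dot x=Ax+Bu$, $y=Cx$ be stable, with matrices continuous in $(q,v)$, and put $E=I+A$. Let $E_k,B_k,C_k$ be bounded sequences of operators such that*

$$\|J(E_k-E)J\|+\|J(B_k-B)\|+\|(C_k-C)J\|\to0.\tag{6}$$

*Then $I-JE_k$ has a bounded inverse for large $k$, and $C_k(I-JE_k)^{-1}JB_k$ converges in norm to the input-output operator of the system.*

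*Proof.* Let $Z$ be the bounded operator $w\mapsto x$ of $\dot x=Ax+w$. Then

$$Z=J(I+EZ)=(I+ZE)J,\qquad(I-JE)^{-1}=I+ZE.$$

Put $\Delta_k=E_k-E$. By (6), $Z\Delta_kZ\to0$, and therefore $(Z\Delta_k)^2\to0$. So for large $k$,

$$(I-Z\Delta_k)^{-1}=(I+Z\Delta_k)\big(I-(Z\Delta_k)^2\big)^{-1}$$

exists and is bounded uniformly in $k$. Since $I-JE_k=(I-JE)(I-Z\Delta_k)$, the operator $Z_k=(I-JE_k)^{-1}J$ exists, and

$$Z_k-Z=(I-Z\Delta_k)^{-1}Z\Delta_kZ\to0.$$

Finally, by (6) again,

$$C_kZ_kB_k-CZB=C_k(Z_k-Z)B_k+(C_k-C)ZB_k+CZ(B_k-B)\to0.\qquad∎$$

**Proof of Theorem 2.** By Lemma 2, there are blocks of bounded dimension with

$$E_k^0\rightsquigarrow I+A^0,\qquad E_k^i\rightsquigarrow A^i,\qquad B_k\rightsquigarrow B,\qquad C_k\rightsquigarrow C.$$

Let $Q_k^i$ be the block $F_{1/k}^{r+2}v_iF_{1/k}^{r+2}$, applied to each of $n$ channels. It is bounded uniformly in $k$, and $J(Q_k^i-v_i)J\to0$. Put $E_k=E_k^0+\sum_{i\ge1}Q_k^iE_k^i$. By (5),

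$$J(Q_k^iE_k^i-v_iA^i)J=JQ_k^i(E_k^i-A^i)J+J(Q_k^i-v_i)J(A^i+\dot A^iJ)\to0.$$

So (6) holds. Define $\Sigma_k$ by

$$x=J(E_kx+B_ku),\qquad y=C_kx.$$

This is a strictly proper LPV-SSA of bounded dimension, with constant input and output matrices.

Apart from $D_{11}$, which is unaffected, the closed loop $\Lambda\star\Sigma$ has the data

$$E_{cl}=\begin{bmatrix}I+A_e&B_2C\\BC_2&E+BD_{22}C\end{bmatrix},\qquad B_{cl}=\begin{bmatrix}B_1\\BD_{21}\end{bmatrix},\qquad C_{cl}=\begin{bmatrix}C_1&D_{12}C\end{bmatrix}.$$

The loop $\Lambda\star\Sigma_k$ is obtained by substituting the blocks $E_k,B_k,C_k$ for $E,B,C$. Condition (6) holds for every entry. For the only entry with two factors, use

$$J(B_kD_{22}C_k-BD_{22}C)J=J(B_k-B)D_{22}C_kJ+JBD_{22}(C_k-C)J.$$

Lemmas 3 and 1 now give convergence and stability.

If $\Sigma$ is continuous, first approximate its coefficients uniformly by polynomials. Lemmas 3 and 1 apply to this perturbation as well. Then use the rational case. ∎

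The environment $u=w$, $z=y$ gives the open-loop statement. We also record the dimension. If $\Sigma$ is stable and $I+A^0,A^1,\dots,A^d,B,C$ are polynomial with total cost $s$, then

$$n^*(\Sigma)\le n+(2r+2)s+(2r+4)nd.\tag{7}$$

The last term is absent if $A$ does not depend on $v$.

### B. From bounded order to rational Markov parameters

Let $\mathbb K$ be the field of rational functions in the variables $p_i^{(k)}$. Let $\mathbb M\supset\mathbb K$ be the fraction field of the ring of functions that are analytic in $q\in\Omega$ and polynomial in the higher derivatives.

For any $t_0>0$ and $k$, every sufficiently small vector equals $(p,\dots,p^{(k)})(t_0)$ for some smooth $p\in\mathcal P$: take a polynomial times a fixed cutoff function. Therefore an identity in this ring holds as soon as it holds at $t_0$ along all smooth $p\in\mathcal P$.

**Lemma 4.** *If the convergence in Condition 2 holds on $(0,T)$, where $T\le\infty$, then each output of $\Sigma$ satisfies an equation (3) on $(0,T)$.*

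*Proof.* Consider one output of an LPV-SSA of dimension at most $N$. Its row $c_k$ is a polynomial in $p,\dots,p^{(k)}$ of degree at most $k+1$. The rows $c_0,\dots,c_N$ are linearly dependent over $\mathbb K$. Cramer's rule gives a nontrivial relation $\sum_k\alpha_kc_k=0$ with polynomial coefficients of degree at most $(N+1)^2$.

By (2), the output satisfies an equation (3) of order at most $N$. Its coefficients are polynomials in $p,\dots,p^{(N)}$ of degree at most $(N+1)(N+2)$. The coefficient vector $(\alpha,\beta)$ thus lies in a finite-dimensional space that does not depend on the system matrices.

Normalize this vector to norm one for each member of the sequence, and pass to a subsequence with a limit $(\alpha,\beta)\ne0$. Fix smooth $u$ and $p$. Multiply the equation by a test function on $(0,T)$ and integrate by parts until the output is not differentiated. The factor multiplying the output converges uniformly, and the output converges weakly. So the limit equation holds for $\Sigma$ in the sense of distributions. It holds pointwise because the output of $\Sigma$ is smooth.

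If $\alpha=0$, then $\sum_k\beta_k\xi^ku=0$ for all such $u$ and $p$, which forces $\beta=0$. Hence $\alpha\ne0$. ∎

**Lemma 5.** *If each output of $\Sigma$ satisfies an equation (3) on some interval $(0,T)$, then all $M_k$ have entries in $\mathbb K$.*

*Proof.* We may assume that there is one output. Substitute (2) into (3) at a time $t_0\in(0,T)$. Multiply $u$ by cutoff functions that equal one near $t_0$ and have shrinking supports. The derivatives of $u$ at $t_0$ are unchanged, while $x(t_0)\to0$. Hence

$$\sum_{k\le\kappa}\alpha_k\sum_{j<k}\xi^{k-1-j}(M_ju)=\sum_k\beta_k\xi^ku$$

holds identically in the derivatives of $u$.

For $j<\kappa$, the coefficient of $\xi^{\kappa-1-j}u$ on the left is $\alpha_\kappa M_j$ plus a $\mathbb K$-linear combination of terms $\xi^lM_i$ with $i<j$. By induction, $M_0,\dots,M_{\kappa-1}$ are rational. Differentiating (3) gives equations of the same kind with arbitrarily large $\kappa$. ∎

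### C. From rational Markov parameters to a rational realization

A realization over the field $\mathbb K$ would not be enough, since it may have poles on $\Omega$ and may involve derivatives that are unbounded on $\mathcal P$. The next lemma avoids both problems.

**Lemma 6.** *Condition 4 of Theorem 1 implies Condition 5.*

*Proof.* For rows $c$ and columns $b$ over $\mathbb M$, put

$$\nabla c=\xi c+cA,\qquad\nabla b=\xi b-Ab.$$

Then

$$\xi(cb)=(\nabla c)b+c(\nabla b).\tag{8}$$

We have $c_k=\nabla^kC$, and we put $b_k=\nabla^kB$. The $\mathbb M$-spans of the rows of $c_0,\dots,c_k$ increase with $k$, and they stop increasing once two consecutive spans agree. So the rows of $c_0,\dots,c_{n-1}$ span those of all $c_k$. Likewise, the columns of $\mathcal R=[b_0\ \cdots\ b_{n-1}]$ span those of all $b_j$.

*Step 1: all products $c_kb_j$ are rational.* By (8), $c_kb_{j+1}=\xi(c_kb_j)-c_{k+1}b_j$. So $c_kb_j$ is rational whenever $M_0,\dots,M_{k+j}$ are. In particular, $c_k\mathcal R$ is rational for $k\le n$.

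The linear system $c_n\mathcal R=\sum_{k<n}a_kc_k\mathcal R$ in the matrices $a_k$ has a solution over $\mathbb M$, and hence one over $\mathbb K$. For this solution, $e=c_n-\sum_{k<n}a_kc_k$ annihilates every $b_j$. By (8), so does $\nabla^le$ for every $l$. The identity $(\nabla^le)B=0$ expresses $M_{n+l}$ through earlier Markov parameters, with rational coefficients. So all $M_k$, and all $c_kb_j$, are rational.

*Step 2: removing the higher derivatives.* Let

$$X_0=\sum_i\sum_{k<r}p_i^{(k+1)}\partial_{i,k},\qquad X_i=\partial_{i,r}\quad(1\le i\le d).$$

For $0\le i\le d$, put $\nabla_ic=X_ic+cA^i$ and $\nabla_ib=X_ib-A^ib$. On functions of $q$ alone,

$$\nabla=\nabla_0+\sum_{i\ge1}v_i\nabla_i.\tag{9}$$

Let $W$ be the smallest $\mathbb R[q]$-module of analytic rows on $\Omega$ that contains the rows of $C$ and is invariant under $\nabla_0,\dots,\nabla_d$. Define $U$ in the same way from the columns of $B$. We claim that

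$$wb\text{ is regular rational on }\Omega\quad\text{for all }w\in W,\ b\in U.\tag{10}$$

On rows over $\mathbb M$, direct computation gives

$$[\partial_{i,k},\nabla]=\partial_{i,k-1}\quad(k>r+1),\qquad[\partial_{i,r+1},\nabla]=\nabla_i.$$

Suppose that a $\mathbb K$-space of rows contains the rows of $C$, is invariant under $\nabla$, and is invariant under $\partial_{i,k}$ for all large $k$. By downward induction on $k$, it is invariant under $\nabla_1,\dots,\nabla_d$. By (9), it then contains $W$.

We apply this to two spaces:

- the $\mathbb M$-span of the rows of $c_0,\dots,c_{n-1}$;
- the sum of the $\mathbb K$-span of these rows and the space $\{c:c\mathcal R=0\}$.

Both are $\nabla$-invariant, the second by (8) and the relation $e\mathcal R=0$ from Step 1. Both are $\partial_{i,k}$-invariant for large $k$, because $c_0,\dots,c_{n-1}$ and $\mathcal R$ involve only finitely many variables. So both contain $W$.

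It follows that each $w\in W$ annihilates every column that is annihilated by all $c_k$, and that each $wb_j$ is rational. By the dual argument, each $b\in U$ is a $\mathbb K$-combination of columns of $\mathcal R$ plus a column annihilated by all $c_k$. Hence $wb\in\mathbb K$.

The function $wb$ depends only on $q$. Write it as $f/g$ with coprime polynomials, and let $q_0\in\Omega$. Since $wb$ is analytic, $g$ divides $f$ in the ring of formal power series at $q_0$. This ring is faithfully flat over the local ring of $\mathbb R[q]$ at $q_0$, so $g$ divides $f$ in that local ring [20, Thms. 7.5 and 8.14]. By coprimality, $g(q_0)\ne0$. This proves (10).

*Step 3: constant rank.* Let $W(q)$ and $U(q)$ be the real vector spaces of values at $q$.

Consider operators that act by $c\mapsto Xc+c\Gamma$ on rows and by $b\mapsto Xb-\Gamma b$ on columns, where $X$ is an analytic vector field and $\Gamma$ is an analytic matrix. The commutator of two such operators has the same form, with the Lie bracket as its vector field. We have $[\partial_{i,k},X_0]=\partial_{i,k-1}$ for $1\le k\le r$. So for every coordinate $q_j$ there is an analytic $\Gamma_j$ such that

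$$\frac{\partial w}{\partial q_j}+w\Gamma_j\in W,\qquad\frac{\partial b}{\partial q_j}-\Gamma_jb\in U\qquad(w\in W,\ b\in U).$$

For fixed $q\in\Omega$, solve

$$\Pi'(\theta)=\sum_jq_j\Gamma_j(\theta q)\,\Pi(\theta),\qquad\Pi(0)=I,$$

and put $\Pi_q=\Pi(1)$. This matrix is invertible and continuous in $q$.

For $w\in W$, the function $\theta\mapsto w(\theta q)\Pi(\theta)$ is analytic. All its derivatives at any $\theta_0\in[0,1]$ lie in $W(\theta_0q)\Pi(\theta_0)$, and hence so do all its values. This space is therefore independent of $\theta_0$. The same argument applies to $\Pi(\theta)^{-1}b(\theta q)$. We obtain

$$W(q)=W(0)\Pi_q^{-1},\qquad U(q)=\Pi_qU(0).$$

Both spaces have constant dimension, and the pairing $W(q)\times U(q)\to\mathbb R$ has a constant rank $\rho\le n$.

*Step 4: the realization.* Choose $L_0$ with $\rho$ rows in $W(0)$ and $R_0$ with $\rho$ columns in $U(0)$ such that $L_0R_0=I$.

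By constancy of dimension, elements of $W$ provide a frame of $W(q)$ near each point. A partition of unity then writes each row of $L_0\Pi_q^{-1}$ as a finite combination of elements of $W$ with continuous coefficients. Approximate these coefficients uniformly by polynomials, and treat $\Pi_qR_0$ in the same way. We obtain $L$ with rows in $W$ and $R$ with columns in $U$ such that $LR$ is invertible on $\Omega$.

Put $S=R(LR)^{-1}$, so that $LS=I$. As functionals on $U(q)$, the rows of $L(q)$ form a basis of the restrictions of $W(q)$. For $x\in U(q)$, the vector $x-SLx$ lies in $U(q)\cap\ker L$. Hence

$$wx=wSLx\qquad(w\in W(q),\ x\in U(q)).\tag{11}$$

Define $\hat\Sigma$ by

$$\hat A^i=(\nabla_iL)S,\qquad\hat B=LB,\qquad\hat C=CS.$$

By (10), these matrices are regular rational.

The condition $x(t)\in U(q(t))$ is preserved along solutions of $\Sigma$. To see this, let $V(q)$ be a local frame of $U(q)$ with columns in $U$. By (9), $\nabla V=V\Theta$ and $B=V\beta$ for some locally bounded $\Theta$ and $\beta$. If $\dot\zeta=-\Theta\zeta+\beta u$, then $x=V\zeta$ solves (1). Invariance follows from uniqueness of solutions.

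Along such a solution, $z=Lx$ satisfies, by (9) and (11),

$$\dot z=(\nabla L)x+LBu=\hat Az+\hat Bu,\qquad y=\hat Cz.$$

Taking $x(0)=0$ gives $G_{\hat\Sigma}=G_\Sigma$. Every free solution of $\hat\Sigma$ from a time $s$ arises in this way from $x(s)=Sz(s)$. Since $L$ and $S$ are bounded, $\hat\Sigma$ is stable. ∎

**Proof of Theorem 1.** Condition 1 implies Condition 2, even with $T=\infty$, and hence Condition 3 by Lemma 4. Each of Conditions 2 and 3 implies Condition 4, by Lemmas 4 and 5. Lemma 6 then gives Condition 5. Theorem 2, applied to $\hat\Sigma$ with $u=w$ and $z=y$, gives Condition 1 with constant input and output matrices. ∎

### D. Proofs of the results on the number of states

Constant scheduling signals are admissible. So if an LPV-SSA of dimension $N$ is stable, then $A(p)$ is Hurwitz on $\mathbb P$, and its frozen static gain is

$$\varphi(p)=-C(p)A(p)^{-1}B(p)=\frac{a(p)}{g(p)},\qquad g=\det(-A(p))>0.\tag{12}$$

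Here $g$ has degree at most $N$ and $a$ has degree at most $N+1$, both in $p$ and in the entries of the system matrices. An error $\varepsilon$ in gain implies an error of at most $\varepsilon$ in the frozen static gain. Smaller models can be padded to dimension $N$ by decoupled stable states.

**Proof of Theorem 3, Part 1.** An analytic function on a box has a geometrically convergent Chebyshev expansion. So, for any fixed $c>0$, the coefficients of $\Sigma$ can be approximated within $c\varepsilon$ by polynomials of degree less than $K=O(\log(1/\varepsilon))$ in each variable. For small $c$ and $\varepsilon\le1$, a Neumann series and Lemma 1 show that the resulting system is stable and within $\varepsilon/2$ of $\Sigma$.

By (7), it remains to show that each such polynomial $f$ has cost $O(K^{\max(1,m/2)})$. For $m=1$, use Horner's rule. For $m\ge2$ we use the splitting idea of [16].

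Call a set of monomials *connected* if it contains $1$ and every other member is a variable times a member. Suppose that $\mathcal S$ and $\mathcal T$ are connected, and that every monomial of $f$ lies in $\mathcal S\cdot\mathcal T$. Write $f=\sum_{\mu\in\mathcal T}\mu f_\mu$ with $f_\mu\in\operatorname{span}\mathcal S$. All the $f_\mu$ together cost at most $|\mathcal S|$. Horner's rule along a spanning tree of $\mathcal T$ then evaluates the sum with at most $|\mathcal T|$ further multiplications.

For even $m$, split the variables into two equal groups, and take the monomials with exponents below $K$ in each group. For odd $m\ge3$, split them into two equal groups $\eta,\zeta$ and one variable $z$. With $k=\lceil\sqrt K\rceil$ and exponents $\alpha_i,\beta_i<K$, take

$$\mathcal S=\{\eta^\alpha z^j:j<k\},\qquad\mathcal T=\{\zeta^\beta z^{kj}:j<k\}\cup\{z^j:j<k^2\}.$$

In both cases the sets have the required properties and $O(K^{m/2})$ members. ∎

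**Proof of Theorem 3, Part 2.** The series converges on every product of Bernstein ellipses of parameter less than $2$. So $f$ is analytic, and $|f|\le2^d$ on $\mathbb P$. The upper bound follows from Part 1.

For the lower bound, we use the following form of Warren's theorem [17], [21, Thm. 6.2.1]. If $s\ge k\ge2$, then $s$ real polynomials of degree at most $\delta$ in $k$ variables take at most $(50\delta s/k)^k$ sign vectors in $\{-,0,+\}^s$.

Parametrize the functions (12) by a vector $\theta\in\mathbb R^k$. For $d\ge2$, let $\theta$ consist of the $k=(d+1)(N^2+2N)$ matrix entries. For $d=1$, let it consist of the $k=2N+3$ coefficients of $a$ and $g$. In both cases $a$ and $g$ have degree at most $k$ in $\theta$.

Let $\varepsilon=2^{-\ell}$ with $\ell$ a large integer. Put $K=\lfloor\ell/(4d)\rfloor$ and $M=K^d$, and let $N$ be the largest integer for which $k\le M/8$. Then $N\ge c\,\ell^{\max(1,d/2)}$ with $c=c(d)>0$. Let $\mathcal Z\subset\mathbb P$ be the grid of the $M$ points whose coordinates are zeros of $T_K$.

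To each $\varphi$ in (12) with $|\varphi|\le2^d+1$, assign the label $(\lfloor\varphi(z)/\varepsilon\rfloor)_{z\in\mathcal Z}$. The label is determined by the signs of the polynomials

$$a(z)-j\varepsilon g(z),\qquad z\in\mathcal Z,\quad|j|\le(2^d+2)/\varepsilon,$$

in $\theta$. There are $s=O(M2^\ell)$ of them. For large $\ell$, the number of labels is therefore at most $(50s)^k\le2^{2\ell k}\le2^{\ell M/4}$.

Fix a label. If $f$ is within $\varepsilon$ of some $\varphi$ with this label, each $f(z)$ is within $2\varepsilon$ of a prescribed number. For $\alpha\in I=\{0,\dots,K-1\}^d$, put

$$\lambda_\alpha(f)=\frac{2^{\#\{i:\alpha_i\ne0\}}}{M}\sum_{z\in\mathcal Z}f(z)T_\alpha(z).$$

Then $|\lambda_\alpha(f)|\le2^d\max_{\mathcal Z}|f|$. By discrete orthogonality, $\lambda_\alpha(T_\beta)$ equals $1$ for $\beta=\alpha$ and $0$ for the other $\beta\in I$.

Condition on the $\omega_\beta$ with $\beta\notin I$. Each $\omega_\alpha$ with $\alpha\in I$ must then lie in a fixed interval of length at most $2^{d+2}\varepsilon2^{dK}$, which is at most $2^{-\ell/2}$ for large $\ell$. By independence, this has probability at most $2^{-\ell M/2}$.

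Summing over the labels, the event $N_{\Sigma_f}(2^{-\ell})\le N$ is contained in an event of probability at most $2^{-\ell M/4}$. These probabilities are summable in $\ell$. The Borel–Cantelli lemma and monotonicity in $\varepsilon$ complete the proof. ∎

**Proof of Proposition 1.** 1) Let $\rho$ be the Hankel rank. The Kalman decomposition of [1] gives a minimal realization, which has dimension $\rho$ by [1, Thm. 7]. It is obtained by restriction to a constant invariant subspace and a constant quotient, so it is stable. Hence $n^*\le\rho$.

This realization is span-reachable from zero and observable. By [1, Thm. 6], its matrices $[b_0\ \cdots\ b_{\rho-1}]$ and $[c_0^\top\ \cdots\ c_{\rho-1}^\top]$ have rank $\rho$ as matrices of functions. Choose a smooth $p\in\mathcal P$ along which both have rank $\rho$ at $t=1$. The corresponding time-varying system is controllable on $[0,1]$ and observable on $[1,2]$ [22]. So the map from inputs on $[0,1]$ to outputs on $[1,2]$ has rank $\rho$. For a system of dimension $N$ this map has rank at most $N$, and the bound passes to limits. Hence $n^*\ge\rho$.

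2) By the product rule, $(pF_\tau)^{k-1}p\rightsquigarrow p^k$. Substituting this operator for $p^k$ gives an LPV-SSA with $k$ states. Lemmas 3 and 1 show that $n^*\le k$.

Conversely, take approximations of dimension $N$ and normalize the denominators in (12). Along a subsequence they converge to a polynomial $g\ne0$ of degree at most $N$. The numerators converge uniformly to $g/(2+p^k)$, which must therefore be a polynomial. So $N\ge k$.

3) The upper bound follows from (7), applied to polynomials of cost at most $\bar s(f)$ that converge to $f$. Their degrees are bounded, so the convergence is uniform on $\mathbb P$.

For the lower bound, take approximations of dimension $N$, with static gains $\varphi_k=a_k/g_k\to f$. As in Part 2, we may assume that $g_k\to g\ne0$ and $a_k\to fg$. Choose $p_0\in\mathbb P$ with $g(p_0)\ne0$. The Taylor polynomials of degree $\delta$ of $\varphi_k$ at $p_0$ then converge to $f$.

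For one approximation, let $A_i,B_i,C_i$ be the coefficients of $p_i$, and put $h=p-p_0$. Let $x_j$ be the homogeneous part of degree $j$ in $h$ of $-A(p)^{-1}B(p)$. Then $x_0$ is constant, and

$$x_1=-A(p_0)^{-1}\sum_ih_i(A_ix_0+B_i),\qquad x_{j+1}=-A(p_0)^{-1}\sum_ih_iA_ix_j\quad(j\ge1).$$

The Taylor polynomial equals

$$\sum_{j\le\delta}C(p_0)x_j+\sum_{j<\delta}\sum_ih_iC_ix_j.$$

The first degree needs $d$ multiplications, and each further degree needs at most $dN$. Hence $\bar s(f)\le d\,\delta N$. ∎

### E. Proof of the result in discrete time

**Proof of Theorem 4.** Condition 3 clearly implies Condition 1.

Assume Condition 1. The coefficient $h(t,0)$ of an LPV-SSA is multi-affine, and such functions form a finite-dimensional space, which is closed under pointwise limits. All sequences with values in a small cube around zero are admissible. So the coefficient $h(t,0)$ of (4) is multi-affine near zero, and by analyticity everywhere. This gives Condition 2.

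Now assume Condition 2. By shift invariance, $h(t,s)$ is multi-affine for $t-s\le4n$. We work over the fraction field of the analytic functions of finitely many $p(j)$, on which the time shift is an automorphism.

*A recursion for $h$.* For $s<c\le t$ we have $h(t,s)=O_tR_s$, where

$$O_t=C(q(t))A(q(t-1))\cdots A(q(c)),\qquad R_s=A(q(c-1))\cdots A(q(s+1))B(q(s)).$$

Let $V_k(c)$ be the row span of $O_c,\dots,O_{c+k-1}$. Its dimension does not depend on $c$, and $V_{k+1}(c)=V_1(c)+V_k(c+1)A(q(c))$. So the spans stop increasing once two consecutive ones agree, and $V_n(c)$ contains the rows of every $O_t$. Dually, the columns of $R_{c-n},\dots,R_{c-1}$ span those of every $R_s$.

Let $H_c$ be the block matrix $[h(i,j)]$ with $c\le i<c+n$ and $c-n\le j<c$. It has rank at most $n$. Invert a maximal nonsingular submatrix and pad with zeros to obtain $Y_c$ with $H_cY_cH_c=H_c$. Then $Y_c$ has rank at most $n$ and is rational in $p(c-n),\dots,p(c+n-1)$. The two spanning properties give

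$$h(t,s)=\big[h(t,j)\big]_{c-n\le j<c}\;Y_c\;\big[h(i,s)\big]_{c\le i<c+n},\qquad s<c\le t.\tag{13}$$

*All coefficients are multi-affine.* We use induction on $t-s>4n$.

Take $c=s+n+1$ in (13). The last two factors involve only $p(s),\dots,p(s+2n)$, and the first is multi-affine by induction. So $h(t,s)$ depends only on $p(s),\dots,p(t)$, and it is affine in each $p(j)$ with $j>s+2n$. Taking $c=t-n$ shows in the same way that it is affine in each $p(j)$ with $j<t-2n$. Since $s+2n<t-2n$, these two cases cover every $j$.

*The Hankel rank is finite.* The coefficients of a multi-affine polynomial are bounded by its maximum on the cube, and $h(t,s)$ grows at most exponentially in $t-s$. So (4) has an impulse response representation in the sense of [1]. The entries of its Hankel matrix are the coefficients in $h(t,s)$, $s<0\le t$, of the products of a monomial in $p(0),\dots,p(t)$ and a monomial in $p(s),\dots,p(-1)$.

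Put $z=(p(-n),\dots,p(n-1))$. For each of these $2n$ vectors choose an affine basis of $\mathbb R^d$. For a generic choice, the product grid of $(d+1)^{2n}$ points avoids the poles of $Y_0$. The multi-affine Lagrange polynomial of a grid point $\gamma$ factors as $\ell_\gamma^+\ell_\gamma^-$, where $\ell_\gamma^+$ involves only nonnegative times and $\ell_\gamma^-$ only negative times. Interpolating in $z$ and using (13) with $c=0$ gives

$$h(t,s)=\sum_\gamma\Big(\ell_\gamma^+\,[h(t,j)]_j\big|_{z=\gamma}\Big)\,Y_0(\gamma)\,\Big(\ell_\gamma^-\,[h(i,s)]_i\big|_{z=\gamma}\Big).$$

In each term, the first factor is independent of $s$ and is a polynomial in the values of $p$ at nonnegative times. The last factor is independent of $t$ and is a polynomial in the values at negative times. So each term contributes rank at most $n$, and the Hankel rank is at most $n(d+1)^{2n}$.

By [1, Thm. 7], an input-output function with an impulse response representation and finite Hankel rank has an LPV-SSA realization whose dimension is that rank. This proves Condition 3. ∎
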